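# A Maximum Principle and a Sharp Normality Threshold for Combined Fractional Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control problems with continuous states are studied for the sum of a left and a right derivative of Caputo type. The two kernels may be unrelated. They are assumed to be integrable, absolutely continuous away from the origin, and nonincreasing near it. The data are $C^1$ in the state, with a bound on these derivatives along the optimal control. We prove that Pontryagin's maximum principle holds for all such problems if and only if one of the kernels is unbounded. Nonconvex control sets, endpoint constraints and state constraints are allowed, and the state equation need not be uniquely solvable. This corrects and extends a theorem of Ndaïrou and Torres on analytic kernels. For the two-sided Caputo operator, with regular endpoint conditions and no state constraints, we also find the best constant in a weighted one-sided Lipschitz bound that forces the cost multiplier to be nonzero.

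## 1. Introduction

Many fractional derivatives differ only in their kernel, so it is worthwhile to develop control theory for whole classes of kernels. One such class is formed by the analytic kernels of Fernandez, Özarslan and Baleanu [1]. Another generalization, due to Malinowska and Torres [2], mixes a left and a right derivative with weights $\gamma$ and $1-\gamma$. Ndaïrou and Torres [3] brought the two together. Their main result [3, Theorem 2] is a maximum principle for a scalar state with prescribed initial value and a convex control set. Its cost multiplier is equal to one, and its proof uses a small Lipschitz constant.

More is known for one-sided operators. Maximum principles are available for (i) Caputo systems with endpoint constraints [4]; (ii) Volterra equations with a power singularity [5], also under state constraints [6]; and (iii) distributed-order systems [7]. These works use causality: a control and an initial value determine the state, and a Gronwall inequality estimates its perturbations. There is also a Pontryagin principle for well-posed semilinear fractional elliptic equations [8].

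A combined operator is not causal. Its natural boundary problem prescribes both endpoint values [9], and a nonlinear equation may have no solution or many. In fact, [3, Theorem 2] is false as stated, even under its smallness assumption (Remark 3).

We prove the following results.

- The maximum principle, with a cost multiplier $\lambda_0\ge0$, holds for every singular admissible pair of kernels (Definition 1) under hypotheses (H1) and (H2) below (Theorem 2). This includes all real-valued analytic kernels of order $0<\alpha<1$ and all $\gamma\in[0,1]$. Systems, nonconvex control sets, and endpoint and state constraints are allowed, with no smallness condition.
- For every bounded admissible pair, the principle fails for some problem (Example 1).
- For monotone proportional kernels, regular endpoint conditions and no state constraints, a bounded $f_x$ satisfying an explicit one-sided bound gives $\lambda_0=1$ (Theorem 3). For the Caputo kernel, the constant in this bound is the best possible (Theorem 4).

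Our states are continuous functions whose fractional derivative is integrable, and optimality is understood in this class. We do not impose absolute continuity as [3] does, because a measurable control need not produce an absolutely continuous state.

Several ideas are borrowed. The link between two-sided Caputo operators and Lévy processes is developed in [9]. The Wiener–Hopf formula for a half-line goes back to Spitzer and Silverstein; see [10, Chapter VI]. Chattering, fixed points and separation in finite codimension are classical tools [11,12]. For $\gamma=1/2$, our threshold is the fractional Hardy constant of Bogdan and Dyda [13], up to normalization. The corresponding weight and power functions on an interval appear in [14,15].

Section 2 collects definitions and quoted results. Section 3 gives integration by parts formulas and a comparison lemma. Section 4 contains a compact right inverse, which takes the place of Gronwall's inequality, followed by the results above and a sufficient condition. Section 5 concludes.

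## 2. Preliminaries

Put $T=b-a$. Unless stated otherwise, $C$ and $L^r$ are spaces of $\mathbb R^n$-valued functions on $[a,b]$. For $1<r\le\infty$, the conjugate exponent is $r'$, and *weak* convergence in $L^r$ means convergence against $L^{r'}$. The letter $C$ also denotes constants.

**Definition 1.** A pair of real functions $k_+,k_-\in L^1(0,T)$ is *admissible* if both are absolutely continuous on compact subintervals of $(0,T]$ and nonincreasing on some interval $(0,\delta]$. It is *singular* if at least one of them is unbounded. An exponent $r$ is *suitable* if $r=\infty$, or if
$$-k_+'(t)-k_-'(t)\ge c\,t^{-1-\alpha}\quad\text{a.e. near }0$$
for some $c>0$ and $\alpha\in(1/r,1)$.

**Definition 2.** For an admissible pair, $x\in C$ and $\lambda\in L^1$, put
$$\mathcal Tx(t)=\int_a^t k_+(t-s)\big(x(s)-x(a)\big)ds-\int_t^b k_-(s-t)\big(x(s)-x(b)\big)ds,$$
$$I\lambda(t)=\int_t^b k_+(s-t)\lambda(s)\,ds-\int_a^t k_-(t-s)\lambda(s)\,ds .$$
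The combined Caputo derivative and its formal adjoint are the distributions
$$Dx=(\mathcal Tx)',\qquad D^*\lambda=-(I\lambda)'\qquad\text{on }(a,b).$$
We write $X=\{y\in C: Dy\in L^r\}$. This is a Banach space with norm $\|y\|_\infty+\|Dy\|_r$.

**Remark 1.** The operator of [3] corresponds to $k_+=\gamma k$ and $k_-=(1-\gamma)k$, where $k(t)=t^{-\alpha}\bar A(t^\beta)$. Here $\operatorname{Re}\beta\ge0$, the function $\bar A$ is analytic on a disc of radius greater than $T^{\operatorname{Re}\beta}$, and $\bar A(0)\ne0$. Suppose that $0<\alpha<1$ and that $k$ is real-valued and not identically zero.

If $\operatorname{Re}\beta>0$, then $k'(t)=-(\alpha\bar A(0)+o(1))t^{-1-\alpha}$. If $\operatorname{Re}\beta=0$, then $\bar A(t^\beta)$ is constant, because a function analytic on the closed unit disc and real on its boundary is constant. So, after changing the sign of the state equation if necessary, the pair is admissible and singular, and every $r>1/\alpha$ is suitable.

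Definition 1 also covers different left and right orders, distributed orders, and kernels such as $-\log t$.

We use the Fourier transform $\hat\mu(\xi)=\int e^{-i\xi h}\mu(dh)$. Let $\Pi\geq 0$ be an absolutely continuous measure on $\mathbb R\setminus\{0\}$ with $\int|h|\,\Pi(dh)<\infty$. We denote by $\mathrm e(\Pi)$ the probability measure with Fourier transform
$$\exp\int(e^{-i\xi h}-1)\,\Pi(dh).$$
Its first absolute moment is at most that of $\Pi$. It is carried by $[0,\infty)$, or by $(-\infty,0]$, whenever $\Pi$ is. If $\Pi$ is finite, then $\mathrm e(\Pi)=e^{-\Pi(\mathbb R)}\sum_j\Pi^{*j}/j!$ is an atom at $0$ plus an absolutely continuous measure.

**Lemma 1** (See [16, Theorem 27.7]). *If such a measure $\Pi$ is infinite, then $\mathrm e(\Pi)$ is absolutely continuous.*

**Lemma 2** (See [17] and [18, Theorem 6.5]). *Let $\nu$ be an infinite measure of the above kind that charges both half-lines, and let $P_\tau=\mathrm e(\tau\nu)$. Then*
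$$\int_0^1P_\tau\big((0,\infty)\big)\frac{d\tau}{\tau}=\infty\iff\int_0^1\frac{h\,\nu(dh)}{\int_0^h\nu((-\infty,-s))\,ds}=\infty .$$

Let $\mathcal L\otimes\mathcal B$ be the product of the Lebesgue $\sigma$-algebra of $[a,b]$ and the Borel $\sigma$-algebra of $\mathbb R^d$.

**Lemma 3** (See [19, Theorems III.22 and III.23]). *The projection onto $[a,b]$ of a set in $\mathcal L\otimes\mathcal B$ is Lebesgue measurable, and the set contains the graph of a measurable function defined on that projection.*

## 3. Fundamental Properties

**Lemma 4** (Integration by parts). *Let the pair of kernels be admissible.*

*(i) If $y\in C^1$ and $\lambda\in L^1$, then $y\in X$ and $\int_a^b\lambda\cdot Dy\,dt=\int_a^b y'\cdot I\lambda\,dt$.*

*(ii) If $x\in C$, $Dx\in L^1$, and $\lambda$ is absolutely continuous with $\lambda(a)=\lambda(b)=0$, then*
$$\int_a^b\lambda\cdot Dx\,dt=\big[x\cdot I\lambda\big]_a^b+\int_a^b x\cdot D^*\lambda\,dt .$$

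*Proof.* For $y\in C^1$,
$$Dy(t)=\int_a^tk_+(t-s)y'(s)\,ds-\int_t^bk_-(s-t)y'(s)\,ds.$$
This function is bounded, and Fubini's theorem gives (i).

In (ii), the zero extension of $\lambda$ is absolutely continuous on $\mathbb R$, so $I\lambda$ is absolutely continuous. For $x\in C^1$, the formula therefore follows from (i). In general, its left side equals $-\int\lambda'\cdot\mathcal Tx\,dt$. This expression and the right side are continuous in $x$ for the uniform norm, and $C^1$ is dense in $C$. ∎

For the rest of this section, let $k_\pm$ also be nonnegative and nonincreasing on $(0,T]$, and extend them by zero beyond $T$. Let $\nu$ be the measure on $\mathbb R\setminus\{0\}$ with
$$\nu((h,\infty))=k_+(h),\qquad \nu((-\infty,-h))=k_-(h)\qquad\text{for a.e. }h>0.$$
Then $\int|h|\,\nu(dh)<\infty$. Put $\tilde k(h)=k_+(h)$ for $h>0$ and $\tilde k(h)=-k_-(-h)$ for $h<0$. For a distribution $y$ on $\mathbb R$, define $\mathbb Dy=(\tilde k*y)'$. For smooth $y$, Fubini's theorem gives
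$$\mathbb Dy(t)=\int\big(y(t)-y(t-h)\big)\,\nu(dh).\tag{1}$$

Suppose that $y$ is continuous on $\mathbb R$ and constant on each of $(-\infty,a]$ and $[b,\infty)$. Then $\tilde k*y-\mathcal Ty$ is constant on $[a,b]$, so
$$\mathbb Dy=Dy\quad\text{on }(a,b).\tag{2}$$

For $\psi\in L^1(a,b)$ extended by zero, let $D_{RL}\psi$ be the restriction of $\mathbb D\psi$ to $(a,b)$. This is the combined Riemann–Liouville derivative. In particular,
$$D_{RL}1=\kappa_0,\qquad \kappa_0(t):=k_+(t-a)+k_-(b-t).$$

**Lemma 5** (Comparison). *Let $y\in C$ satisfy $y(a)=y(b)=0$ and $Dy=Vy$. Here $V$ is a bounded measurable matrix with $\xi\cdot V(t)\xi\le\kappa(t)|\xi|^2$, and $\kappa$ is continuous on $(a,b)$. Let $\psi$ be a continuous integrable scalar function on $(a,b)$ with $|y|\le\psi$. If $|y(t_0)|=\psi(t_0)>0$ and $D_{RL}\psi$ is continuous near $t_0\in(a,b)$, then*
$$D_{RL}\psi(t_0)\le\kappa(t_0)\psi(t_0).$$

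*Proof.* Put $e=y(t_0)/|y(t_0)|$ and $z=\psi-e\cdot y$, extended by zero. Then $z\ge0$, $z(t_0)=0$, and
$$e\cdot V(t)y(t)\le\kappa(t)\psi(t_0)+\|V\|_\infty|y(t)-y(t_0)|.$$
If the assertion fails, then $\mathbb Dz\ge c>0$ a.e. near $t_0$. The mollifications $z_\epsilon\ge0$ then satisfy $\mathbb Dz_\epsilon\ge c$ on a fixed neighborhood of $t_0$ for small $\epsilon$.

Fix $\theta>0$ and let $t_\epsilon$ minimize $z_\epsilon(t)+\theta|t-t_0|$ over $\mathbb R$. Since $z_\epsilon(t_0)\to0$, we have $t_\epsilon\to t_0$. Minimality gives $z_\epsilon(t_\epsilon)-z_\epsilon(t_\epsilon-h)\le\theta|h|$. By (1), $c\le\theta\int|h|\,\nu(dh)$, which is false for small $\theta$. ∎

## 4. Main Results

### 4.1. A Compact Right Inverse

Which boundary values can be prescribed for $D$ depends on the kernels. The following construction handles all cases together.

**Theorem 1** (Right inverse). *Let the pair of kernels be admissible and singular, and let $r$ be suitable. There are $\sigma>0$ and a bounded linear operator $G:L^r\to X$ with the following properties.*

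*(i) $(D+\sigma)Gw=w$ for all $w\in L^r$.*

*(ii) If $w_j\to0$ weakly, then $Gw_j\to0$ uniformly. In particular, $G:L^r\to C$ is compact.*

*(iii) If $k_+$ is a positive multiple of $k_-$, then $Gw(a)=Gw(b)=0$ for all $w$.*

*Proof.* We work componentwise, so we may take $n=1$.

*Step 1: splitting the kernels.* Put $k_\pm^0=(k_\pm-k_\pm(\delta))1_{(0,\delta)}$ and $k_\pm^1=k_\pm-k_\pm^0$. Write $D=D^0+D^1$ accordingly. The kernels $k^1_\pm$ are absolutely continuous on $[0,T]$, and hence
$$\begin{aligned}D^1x(t)={}&k^1_+(0)\big(x(t)-x(a)\big)+\int_a^t(k^1_+)'(t-s)\big(x(s)-x(a)\big)ds\\&+k^1_-(0)\big(x(t)-x(b)\big)+\int_t^b(k^1_-)'(s-t)\big(x(s)-x(b)\big)ds.\end{aligned}\tag{3}$$
Thus $\|D^1x\|_\infty\le C\|x\|_\infty$.

Let $\nu$ and $\mathbb D$ be associated with $k^0_\pm$ as in Section 3. The measure $\nu$ is absolutely continuous and carried by $[-\delta,\delta]$. It is infinite because the pair is singular. The symbol of $\mathbb D$ is $\Psi(\xi)=\int(1-e^{-i\xi h})\,\nu(dh)$.

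*Step 2: factorization.* By Lemma 1, $P_\tau=\mathrm e(\tau\nu)$ has a density $p_\tau$. For $\sigma>0$, define
$$U=\sigma\int_0^\infty e^{-\sigma\tau}P_\tau\,d\tau,\qquad \Pi=\int_0^\infty e^{-\sigma\tau}P_\tau\,\frac{d\tau}\tau .$$
The measure $\Pi$ is absolutely continuous and infinite, and it has a finite first absolute moment. Let $\Pi_\pm$ be its restrictions to the two half-lines, and put $U_\pm=\mathrm e(\Pi_\pm)$. These measures have no atoms except possibly at $0$. Frullani's integral gives
$$\hat U_+\hat U_-=\frac{\sigma}{\sigma+\Psi}=\hat U,$$
so $U=U_+*U_-$.

The density of $U$ belongs to $L^{r'}(\mathbb R)$. This is clear for $r=\infty$. Otherwise, Definition 1 gives $\operatorname{Re}\Psi(\xi)\ge c|\xi|^\alpha$ for large $|\xi|$. By Fourier inversion,
$$\|p_\tau\|_{r'}\le\|p_\tau\|_\infty^{1/r}\le C\big(1+\tau^{-1/(\alpha r)}\big),$$
which is integrable at $\tau=0$.

We claim that the distribution $\Sigma=(\sigma+\mathbb D)U_+$ is supported in $(-\infty,0]$. Its Fourier transform is
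$$\hat\Sigma(\xi)=(\sigma+\Psi)\hat U_+=\sigma\exp\int(1-e^{-i\xi h})\,\Pi_-(dh).$$
The last expression is continuous on the closed upper half-plane and holomorphic inside. Its modulus there is at most
$$\sigma\exp\int\min(2,|\xi h|)\,\Pi_-(dh)=e^{o(|\xi|)}.$$
On the real axis, $|\hat\Sigma|\le\sigma+C|\xi|$. By the Phragmén–Lindelöf theorem, $\hat\Sigma/(\xi+i)$ is bounded in the half-plane. Hence $\hat\Sigma/(\xi+i)^2$ belongs to the Hardy space $H^2$, and the Paley–Wiener theorem proves the claim.

Consequently, if $z\in L^1(\mathbb R)+L^\infty(\mathbb R)$ vanishes on $(a,\infty)$, then
$$(\sigma+\mathbb D)(U_+*z)=\Sigma*z=0\quad\text{on }(a,\infty).\tag{4}$$

*Step 3: a half-line.* Extend $w\in L^r$ by zero and put $v=U_-*w$. If $U_+(\{0\})=0$, set $v_0=0$. Otherwise, $U_-\le U/U_+(\{0\})$ has a density in $L^{r'}$, so $v$ is continuous, and we set $v_0=v(a)$.

Let $\tilde v$ equal $v$ on $[a,\infty)$ and $v_0$ on $(-\infty,a)$. Define
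$$G_aw=\sigma^{-1}U_+*\tilde v=\sigma^{-1}U*w+\sigma^{-1}U_+*(\tilde v-v).$$
By (4), $(\sigma+\mathbb D)G_aw=w$ on $(a,\infty)$. For bounded $w$, we also have
$$\|G_aw\|_\infty\le\sigma^{-1}\|w\|_\infty.\tag{5}$$

For $t<a$, $\sigma G_aw(t)=v_0$. For $t\ge a$,
$$\sigma G_aw(t)=(W_t*w)(t)+v_0\,U_+\big((t-a,\infty)\big),\qquad W_t=\big(1_{[0,t-a]}U_+\big)*U_- .$$
At $t=a$, this equals $v_0$ in both cases.

The densities of the measures $W_t$ are dominated by that of $U$. They depend continuously on $t\ge a$ in $L^1$, because $U_+$ has no atom in $(0,\infty)$. By domination, they also depend continuously on $t$ in $L^{r'}$. Since $r'<\infty$, the map $t\mapsto W_t(t-\cdot)$ is continuous into $L^{r'}$ as well.

It follows that $G_aw$ is continuous on $\mathbb R$, constant on $(-\infty,a]$, and bounded by $C_\sigma\|w\|_r$. A weakly null sequence tends to zero uniformly on compact subsets of $L^{r'}$. Hence $G_aw_j\to0$ locally uniformly whenever $w_j\to0$ weakly.

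Reflection gives an operator $G_b$ with the same properties for the half-line $(-\infty,b)$.

*Step 4: gluing.* Take a smooth function $0\le\chi\le1$ equal to $1$ on $(-\infty,a]$ and to $0$ on $[b,\infty)$. Put
$$G_0w=\chi G_aw+(1-\chi)G_bw.$$
For continuous $y$, formula (1) and mollification give
$$\mathbb D(\chi y)=\chi\,\mathbb Dy+\int\big(\chi(\cdot)-\chi(\cdot-h)\big)y(\cdot-h)\,\nu(dh).$$
Using (2), we obtain $(D+\sigma)G_0w=w+Ew$, where
$$Ew(t)=D^1G_0w(t)+\int\big(\chi(t)-\chi(t-h)\big)(G_aw-G_bw)(t-h)\,\nu(dh).$$
With a constant independent of $\sigma$,
$$\|Ew\|_\infty\le C\max_{[a-\delta,b+\delta]}\big(|G_aw|+|G_bw|\big).$$
Thus $E$ maps $L^r$ boundedly into $L^\infty$, and it maps weakly null sequences to uniformly null ones. By (5), its norm on $L^\infty$ is less than one for large $\sigma$. Fix such a $\sigma$ and set
$$G=G_0\big(\mathrm{Id}-(\mathrm{Id}+E)^{-1}E\big),$$
where the inverse is taken on $L^\infty$. Then (i) and (ii) hold.

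Finally, let the kernels be proportional as in (iii). The integrals on the right in Lemma 2, formed for $\nu$ and for its reflection, are then proportional. At least one of $\Pi_\pm$ is infinite, so both are. By Lemma 1, neither $U_+$ nor $U_-$ has an atom. Therefore $v_0=0$ at both endpoints, and (iii) follows. ∎

### 4.2. Application to Optimal Control

Write $\partial x=(x(a),x(b))$. We consider the problem
$$\begin{gathered}J[x,u]=\ell(\partial x)+\int_a^bL(t,x(t),u(t))\,dt\longrightarrow\max,\\ Dx=f(t,x,u),\qquad u(t)\in\Omega(t)\subset\mathbb R^d\ \text{ a.e.},\\ \varphi(\partial x)\in S,\qquad g_i(t,x(t))\le0\ \text{ on }[a,b],\end{gathered}\tag{P}$$
with finitely many scalar functions $g_i$. Put $F=(f,L)$.

A pair $(x,u)$ is *feasible* if $x\in C$, $u$ is measurable, $F(\cdot,x,u)$ is integrable, and the constraints hold. A feasible pair $(x^*,u^*)$ is *locally optimal* if, for some $\epsilon_0>0$, it maximizes $J$ among feasible pairs with $\|x-x^*\|_\infty\le\epsilon_0$ and $u-u^*\in L^\infty$. In particular, this covers optimality among $L^2$ controls.

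A star denotes evaluation along $(x^*,u^*)$, and $\ell',\varphi'$ are derivatives at $\partial x^*$. We assume the following.

**(H1)** The function $F$ is $\mathcal L\otimes\mathcal B$-measurable in $(t,u)$ for each $x$, and is $C^1$ in $x$ for each $(t,u)$. The graph of $\Omega$ belongs to $\mathcal L\otimes\mathcal B$. The maps $\ell$ and $\varphi$ are $C^1$, the set $S\subset\mathbb R^{n_1}$ is closed and convex, and $g_i$ and $g_{i,x}$ are continuous.

**(H2)** With suprema taken over $|x-x^*(t)|\le\epsilon_0$,
$$\sup_x|f_x(t,x,u^*(t))|\in L^r,\qquad \sup_x|L_x(t,x,u^*(t))|\in L^1 .$$

No bound is imposed along other controls.

We first linearize the problem. For a measurable selection $v$ of $\Omega$, put
$$\Delta_vF(t,x)=F(t,x,v(t))-F(t,x,u^*(t)).$$
Call $v$ *tame* if $v-u^*$, $\Delta_vF$ and $\partial_x\Delta_vF$ are essentially bounded for $|x-x^*(t)|\le\epsilon_0$.

Let $\mathcal K$ be the convex cone of triples $z=(y,q,s)$ with $y\in X$ and
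$$q=(q_f,q_L)=\sum_jc_j\,\Delta_{v_j}F(\cdot,x^*),\qquad s=\sum_jc_j'\,(s_j-\varphi^*).$$
Here the sums are finite, $c_j,c_j'\ge0$, the $v_j$ are tame, and $s_j\in S$. Let $Z_i=\{t:g_i^*(t)=0\}$ and $\mathcal Y=L^r\times\mathbb R^{n_1}$. Define
$$\Phi z=\big(Dy-f_x^*y-q_f,\ \varphi'\partial y-s\big)\in\mathcal Y,$$
$$\Theta z=\Big(-\ell'\partial y-\int_a^b(L_x^*\cdot y+q_L)\,dt,\ \big(g_{i,x}^*\cdot y|_{Z_i}\big)_i\Big)\in\mathbb R\times\prod_iC(Z_i;\mathbb R).$$
Empty sets $Z_i$ are omitted from the product.

With $G$ from Theorem 1, for $(w,e)\in\mathcal Y$ we have
$$\Phi(Gw,0,0)=(\mathrm{Id}-Q)(w,e),\qquad Q(w,e)=\big((\sigma+f_x^*)Gw,\ e-\varphi'\partial Gw\big).\tag{6}$$
The operator $Q$ is compact on $\mathcal Y$. So $\mathrm{Id}-Q$ has a finite-dimensional kernel, and its range $\mathcal Y_0$ is closed and of finite codimension.

**Lemma 6** (No improving direction). *Let the kernels and $r$ be as in Theorem 1. Let $(x^*,u^*)$ be locally optimal, and assume (H1) and (H2). If $\Phi(\mathcal K)=\mathcal Y$, there is no $\bar z\in\mathcal K$ such that $\Phi\bar z=0$ and all components of $\Theta\bar z$ are strictly negative.*

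*Proof.* Suppose that such a $\bar z$ exists.

*Step 1: finitely many variations.* Choose a basis of a complement of $\mathcal Y_0$. Choose preimages in $\mathcal K$ of the basis vectors and of their negatives. Together with $\bar z$, they involve finitely many $v_1,\dots,v_N$ and $s_1,\dots,s_N$. We keep only these and use coordinates $z=(y,c,c')\in X\times\mathbb R^{2N}$. Then $\Phi(X\times\mathbb R_+^{2N})=\mathcal Y$.

Add to $(0,\mathbf 1,\mathbf 1)$ a preimage of $-\Phi(0,\mathbf 1,\mathbf 1)$ in this cone. This gives $z^0\in\ker\Phi$ with all coefficients at least one. After adding a small multiple of $z^0$ to $\bar z$, we may assume that all coefficients of $\bar z$ are positive.

By (6), $\Phi$ has a bounded linear right inverse on $\mathcal Y_0$. It extends to a right inverse $\mathcal R_1:\mathcal Y\to X\times\mathbb R^{2N}$. Then
$$\mathcal R(w,e)=(Gw,0,0)+\mathcal R_1Q(w,e)$$
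is another right inverse. In the weaker norm $|z|=\|y\|_\infty+|c|+|c'|$, it satisfies
$$|\mathcal R(w,e)|\le C\big(\|Gw\|_\infty+|e|\big).\tag{7}$$

Choose $\theta>0$, open neighborhoods $O_i$ of $Z_i$ in $[a,b]$, and a closed ball $\mathcal O$ about $\bar z$ in $C\times\mathbb R^{2N}$, so that for every $z\in\mathcal O$:

- all coefficients are positive;
- the first component of $\Theta z$ is at most $-\theta$;
- $g^*_{i,x}\cdot y\le-\theta$ on $O_i$.

*Step 2: chattering.* Let $z\in\mathcal O$ and let $\epsilon>0$ be small. Divide $[a,b]$ into $M$ equal cells. Starting from the left end of each cell, mark consecutive intervals of relative lengths $\epsilon c_1,\dots,\epsilon c_N$. Let $E_j$ be the union of the $j$th intervals.

Put $u=v_j$ on $E_j$ and $u=u^*$ elsewhere, and put $x=x^*+\epsilon y$. Then
$$\epsilon^{-1}\big(F(t,x,u)-F^*\big)=F_x^*y+q+\rho,$$
where $\rho=(\rho_f,\rho_L)=\rho^1+\rho^2+\rho^3$ and
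$$\begin{aligned}\rho^1&=\epsilon^{-1}\big(F(t,x,u^*)-F^*\big)-F_x^*y,\\ \rho^2&=\epsilon^{-1}\sum_j1_{E_j}\big(\Delta_{v_j}F(t,x)-\Delta_{v_j}F(t,x^*)\big),\\ \rho^3&=\sum_j\big(\epsilon^{-1}1_{E_j}-c_j\big)\Delta_{v_j}F(t,x^*).\end{aligned}$$
Also put $\rho_\varphi=\epsilon^{-1}(\varphi(\partial x)-\varphi^*)-\varphi'\partial y$.

Consider any sequence $\epsilon\to0$, with arbitrary accompanying choices of $M$ and $z\in\mathcal O$. Then $\rho^1\to0$ a.e., with the domination provided by (H2). The term $\rho^2$ is bounded and vanishes outside a set of measure $O(\epsilon)$. So the $f$-components of $\rho^1$ and $\rho^2$ tend weakly to zero, and the integrals of their $L$-components tend to zero.

For fixed $\epsilon$, the functions $\epsilon^{-1}1_{E_j}-c_j$ are bounded and have mean zero on every cell. Hence $\rho^3\to0$ weakly in $L^\infty$ as $M\to\infty$, along any sequence of points of $\mathcal O$.

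By Theorem 1(ii), we can therefore choose $M=M(\epsilon)$ so that
$$\sup_{z\in\mathcal O}\Big(\|G\rho_f\|_\infty+\Big|\int_a^b\rho_L\,dt\Big|+|\rho_\varphi|\Big)\to0\qquad(\epsilon\to0).\tag{8}$$

*Step 3: a feasible pair.* By (7) and (8), the map
$$z\mapsto\bar z+\mathcal R(\rho_f,-\rho_\varphi)$$
sends $\mathcal O$ into itself for small $\epsilon$. If $z_j\to z$, the corresponding functions $\rho_f$ converge a.e. and are dominated in $L^r$, so they converge weakly. By (7), the map is continuous. Its image is relatively compact, because $(\rho_f,\rho_\varphi)$ stays bounded in $\mathcal Y$ and $G$ is compact.

Schauder's theorem gives a fixed point $z$. It lies in $X\times\mathbb R^{2N}$ and satisfies $\Phi z=(\rho_f,-\rho_\varphi)$. This means that
$$Dx=f(t,x,u),\qquad\varphi(\partial x)=\varphi^*+\epsilon\sum_jc_j'(s_j-\varphi^*).$$
The last point belongs to $S$ for small $\epsilon$, by convexity.

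On $O_i$, we have $g_i(t,x(t))\le\epsilon(-\theta+o(1))$. Outside $O_i$, the function $g_i^*$ is bounded above by a negative number. So $(x,u)$ is feasible for small $\epsilon$. Finally, (8) gives
$$J[x,u]-J[x^*,u^*]\ge\epsilon(\theta+o(1))>0,$$
which contradicts local optimality. ∎

**Theorem 2** (Maximum principle for (P)). *Let the pair of kernels be admissible and singular, and let $r$ be suitable. Let $(x^*,u^*)$ be locally optimal, and assume (H1) and (H2). Then there exist $\lambda_0\ge0$, $\lambda\in L^{r'}$, $\eta\in\mathbb R^{n_1}$ and finite measures $\mu_i\ge0$ carried by $Z_i$, not all zero, such that, with*
$$H=\lambda_0L+\lambda(t)\cdot f,\qquad (l_a,l_b)=\lambda_0\ell'-\eta^{\top}\varphi',\qquad d\Lambda=H_x^*\,dt-\sum_ig_{i,x}^*\,d\mu_i,$$
*the following conditions hold:*

- *the maximum condition*
$$H(t,x^*(t),u^*(t))=\max_{v\in\Omega(t)}H(t,x^*(t),v)\quad\text{a.e.};\tag{9}$$
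- *the adjoint equation*
$$\int_a^b\lambda\cdot Dy\,dt=\int_{[a,b]}y\cdot d\Lambda+l_a\cdot y(a)+l_b\cdot y(b)\quad\text{for all }y\in X,\tag{10}$$
*which implies that $D^*\lambda=\Lambda$ on $(a,b)$, so that $I\lambda$ has a representative of bounded variation;*
- *the transversality conditions*
$$I\lambda(a+)=-l_a-\Lambda(\{a\}),\qquad I\lambda(b-)=l_b+\Lambda(\{b\}),\qquad \eta\cdot(s-\varphi^*)\le0\ \ \text{for }s\in S.\tag{11}$$

*Proof.* We first find a nonzero tuple, with $\lambda\in(L^r)^*$ and $\lambda_0,\mu_i\ge0$, such that
$$\langle(\lambda,\eta),\Phi z\rangle+\langle(\lambda_0,\mu),\Theta z\rangle\ge0\qquad\text{for all }z\in\mathcal K.\tag{12}$$

Suppose that $\Phi(\mathcal K)\ne\mathcal Y$. By (6), $\Phi(\mathcal K)+\mathcal Y_0=\Phi(\mathcal K)$. So the image of $\Phi(\mathcal K)$ in the finite-dimensional space $\mathcal Y/\mathcal Y_0$ is a convex cone different from the whole space. It lies in a half-space, which gives (12) with $\lambda_0=0$ and $\mu=0$.

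Suppose instead that $\Phi(\mathcal K)=\mathcal Y$. Consider the convex set of points $(\Phi z,\Theta z+\pi)$, where $z\in\mathcal K$ and all components of $\pi$ are strictly positive. By Lemma 6, it does not contain the origin.

This set has interior points. Indeed, the construction of $\mathcal R$ and $z^0$ in the proof of Lemma 6 needs only $\Phi(\mathcal K)=\mathcal Y$. For a fixed large $C$, every $(w,e)$ in the unit ball has the preimage $\mathcal R(w,e)+Cz^0\in\mathcal K$, and $\Theta$ is bounded on these preimages. The Hahn–Banach theorem now gives a nonzero continuous functional that is nonnegative on the set. Varying $\pi$ shows that $\lambda_0,\mu_i\ge0$, and letting $\pi\to0$ gives (12).

Take $z=(\pm Gw,0,0)$ in (12). This yields $|\langle\lambda,w\rangle|\le C\|Gw\|_\infty$. If $r=\infty$, Theorem 1(ii) then shows that $\langle\lambda,1_E\xi\rangle\to0$ as $|E|\to0$, for each $\xi\in\mathbb R^n$. By the Radon–Nikodym theorem, $\lambda\in L^1$. Thus $\lambda\in L^{r'}$ in all cases.

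The choice $z=(\pm y,0,0)$ gives (10). The choice $z=(0,0,s-\varphi^*)$ gives the last condition in (11). For $y\in C^1$, Lemma 4(i) turns the left side of (10) into $\int y'\cdot I\lambda\,dt$. Compactly supported $y$ give $D^*\lambda=\Lambda$. Integration by parts with general $y\in C^1$ gives the other conditions in (11).

Finally, (12) shows that
$$\int_a^b\big(H(t,x^*,v)-H^*\big)\,dt\le0$$
for every tame $v$. If (9) failed, Lemma 3 would give a measurable selection $v$ with $H(t,x^*,v)>H^*$ on a set of positive measure. The suprema in the definition of tameness are measurable and finite at each time. They are therefore bounded on a subset of positive measure. Setting $v=u^*$ outside that subset gives a tame control that violates the last inequality. ∎

**Remark 2.** In the setting of [3], $x(a)$ is fixed, $\ell=0$, and there are no other endpoint or state constraints. Then $D^*\lambda=H_x^*$ and $I\lambda(b-)=0$. When $\lambda_0=1$, these are the adjoint and transversality conditions of [3], except for the relative sign of the two integrals in $I\lambda$.

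Singularity of the kernels is also necessary for Theorem 2.

**Example 1.** Let $(k_+,k_-)$ be any bounded admissible pair. Both kernels are then absolutely continuous on $[0,T]$, so formula (3) applies to $D$. By Young's inequality, there is $C_1$ such that
$$\|Dx\|_2^2\le C_1\big(\|x\|_2^2+x(b)^2\big)$$
for every scalar $x\in C$ with $x(a)=0$. Hence $(0,0)$ is globally optimal for
$$-C_1x(b)^2+\int_a^b(u^2-C_1x^2)\,dt\to\max,\qquad Dx=u,\quad|u|\le1,\quad x(a)=0.$$
Condition (9) with $v=\pm1$ gives $\lambda_0\pm\lambda(t)\le0$. Thus $\lambda_0=0$ and $\lambda=0$. Then (10) with $y=1$ gives $\eta=0$. No nonzero multiplier exists.

### 4.3. A Sharp Condition for Normality

We now ask when one can take $\lambda_0=1$. For $0<\alpha<1$ and $0<\gamma<1$, define
$$m(\zeta)=\gamma\,\frac{\Gamma(1+\zeta)}{\Gamma(1+\zeta-\alpha)}+(1-\gamma)\,\frac{\Gamma(\alpha-\zeta)}{\Gamma(-\zeta)},\qquad C_{\alpha,\gamma}=\max_{-1<\zeta<\alpha}m(\zeta),$$
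$$\omega(t)=\Big(\frac1{t-a}+\frac1{b-t}\Big)^{\alpha}.$$

By the reflection formula,
$$m(\zeta)=\pi^{-1}\Gamma(1+\zeta)\Gamma(\alpha-\zeta)\big[\gamma\sin\pi(\alpha-\zeta)-(1-\gamma)\sin\pi\zeta\big].$$
The bracket is positive at $0$ and negative at $\alpha$. It therefore equals $c\sin\pi(p-\zeta)$ for some $c>0$ and $p\in(0,\alpha)$. So, within $(-1,\alpha)$, $m$ is positive exactly on $(p-1,p)$. The maximum $C_{\alpha,\gamma}>0$ is attained at a point $\zeta_0$ of that interval.

For $p-1<\operatorname{Re}\zeta<p$, two beta integrals give
$$\frac1{m(\zeta)}=\frac1c\,\frac{\Gamma(1-p+\zeta)}{\Gamma(1+\zeta)}\,\frac{\Gamma(p-\zeta)}{\Gamma(\alpha-\zeta)}=\int_{\mathbb R}e^{-\zeta z}\mathcal N(z)\,dz.\tag{13}$$
Here $\mathcal N>0$ is a constant multiple of the convolution of
$$e^{-(1-p)z}(1-e^{-z})^{p-1}1_{z>0}\qquad\text{and}\qquad e^{pz}(1-e^z)^{\alpha-p-1}1_{z<0}.$$
In particular, $1/m$ is convex on $(p-1,p)$. For $\gamma=1/2$, it is symmetric about $(\alpha-1)/2$, and so
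$$C_{\alpha,1/2}=\Gamma\big(\tfrac{1+\alpha}2\big)\big/\Gamma\big(\tfrac{1-\alpha}2\big).$$

**Theorem 3** (Normality). *Assume the hypotheses of Theorem 2, with $r=\infty$, $k_+=\gamma k$, $k_-=(1-\gamma)k$ and $0<\gamma<1$. Suppose that there are no state constraints, that $\varphi'$ is surjective, and that*
$$\xi\cdot f_x^*(t)\xi\le\kappa(t)|\xi|^2\qquad\text{for a.e. }t\text{ and all }\xi\in\mathbb R^n.$$
*Then every multiplier in Theorem 2 has $\lambda_0>0$ in each of the following cases.*

*(i) The kernel $k$ is nonnegative and nonincreasing on $(0,T]$, and $\kappa$ is continuous on $(a,b)$ with $\kappa(t)<\gamma k(t-a)+(1-\gamma)k(b-t)$.*

*(ii) The kernel is $k(t)=t^{-\alpha}/\Gamma(1-\alpha)$ with $0<\alpha<1$, and $\kappa=C_{\alpha,\gamma}\,\omega$.*

*Proof.* We first show that
$$Dy=f_x^*y,\qquad y(a)=y(b)=0\tag{14}$$
has only the zero solution. Suppose that $y\ne0$ is a solution. In case (i), Lemma 5 with $\psi\equiv\max|y|$ gives $\kappa_0(t_0)\le\kappa(t_0)$ at some point, a contradiction.

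In case (ii), rescale to $[a,b]=[0,1]$. For $-1<\operatorname{Re}\zeta<\alpha$, put
$$\phi_\zeta(t)=t^\zeta(1-t)^{\alpha-1-\zeta}.$$
Expand the second factor in a binomial series and apply the left Riemann–Liouville derivative term by term. The result is
$$\frac{\Gamma(1+\zeta)}{\Gamma(1+\zeta-\alpha)}\,t^{\zeta-\alpha}(1-t)^{-1-\zeta}.$$
The reflection $t\mapsto1-t$ replaces $\zeta$ by $\alpha-1-\zeta$ and gives the right derivative. Therefore
$$D_{RL}\phi_\zeta=m(\zeta)\,\omega\,\phi_\zeta.\tag{15}$$

Fix $\zeta\in(p-1,p)$. For $\epsilon>0$, the function $|y|/(\phi_\zeta+\epsilon)$ attains its maximum $M_\epsilon>0$ at an interior point $t_\epsilon$. Apply Lemma 5 to $M_\epsilon(\phi_\zeta+\epsilon)$, with the constant $\|f_x^*\|_\infty$ in place of $\kappa$. This gives
$$\min\{m(\zeta)\omega(t_\epsilon),\kappa_0(t_\epsilon)\}\le\|f_x^*\|_\infty.$$
Both $\omega$ and $\kappa_0$ tend to infinity at both endpoints. So the points $t_\epsilon$ stay in a compact subset of $(0,1)$, and $M_\epsilon$ stays bounded. Letting $\epsilon\to0$, we obtain $|y|\le C_\zeta\phi_\zeta$.

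Using values of $\zeta$ on both sides of $\zeta_0$, we see that $|y|/\phi_{\zeta_0}$ tends to zero at both endpoints. It attains its maximum $M_0>0$ at some interior point $t_0$.

The function $\phi_{\zeta_0}$ is unbounded, since its exponents have sum $\alpha-1<0$. So there is a nonzero smooth $\chi\ge0$, compactly supported in $(0,1)\setminus\{t_0\}$, with
$$|y|\le\psi:=M_0\phi_{\zeta_0}-\chi.$$
Formula (1) gives $D_{RL}\chi(t_0)<0$. By (15), $D_{RL}\psi(t_0)>C_{\alpha,\gamma}\omega(t_0)\psi(t_0)$. This contradicts Lemma 5.

In both cases, consider now the operator
$$(D-f_x^*)G=\mathrm{Id}-(\sigma+f_x^*)G\quad\text{on }L^\infty.$$
If it annihilates $w$, then $Gw$ solves (14) by Theorem 1(iii). So $Gw=0$, and hence $w=0$. By the Fredholm alternative, the operator is onto.

If $\lambda_0=0$, then (10) with $y=Gw$ gives $\int\lambda\cdot(D-f_x^*)Gw\,dt=0$ for all $w$, so $\lambda=0$. Affine functions $y$ in (10) then give $\eta^\top\varphi'=0$, so $\eta=0$. This contradicts nontriviality. ∎

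Since $\omega\ge(4/T)^\alpha$, case (ii) applies whenever $|f_x^*|\le C_{\alpha,\gamma}(4/T)^\alpha$. The next result shows that the constant in front of $\omega$ cannot be increased, even for smooth scalar problems with a free right endpoint.

**Theorem 4** (Sharpness). *Let the kernels be as in Theorem 3(ii), and let $K>C_{\alpha,\gamma}$. There is a scalar problem (P) with $C^\infty$ data, $\ell=0$, and the sole constraints $x(a)=0$ and $|u|\le1$, with the following properties. We have $0\le f_x\le K\omega$ everywhere, the pair $(0,0)$ is globally optimal, and (9) fails for every function $\lambda$ when $\lambda_0>0$.*

*Proof.* Rescale to $[0,1]$ and fix $K'\in(C_{\alpha,\gamma},K)$. Put $z=\log\frac t{1-t}$. For a function $Y$ on $\mathbb R$, write
$$[Y](t)=(1-t)^{\alpha-1}Y(z).$$
Thus $[e^{\zeta z}]=\phi_\zeta$.

*Step 1: solving the linear equation.* Let $B\in C_c^\infty(\mathbb R)$. By Fourier inversion and (13),
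$$[\mathcal N*B]=\frac1{2\pi}\int\frac{\hat B(\xi)}{m(i\xi)}\,\phi_{i\xi}\,d\xi,$$
with absolute convergence in $L^1(0,1)$. So (15) gives
$$D_{RL}[\mathcal N*B]=\omega\,[B].\tag{16}$$
By (13) again,
$$|\mathcal N*B|+|\mathcal N*B'|\le C_\zeta e^{\zeta z}\qquad\text{for every }\zeta\in(p-1,p).\tag{17}$$
Hence $[\mathcal N*B]$ is $O(\phi_\zeta)$ and its derivative is $O(\phi_\zeta/(t(1-t)))$. Take $\zeta\in(0,p)$ near $t=0$ and $\zeta\in(p-1,\alpha-1)$ near $t=1$. It follows that $[\mathcal N*B]$ is absolutely continuous on $[0,1]$ and vanishes at both ends. It is smooth in $(0,1)$.

*Step 2: a nonzero $B\ge0$ with $B\le K'\,\mathcal N*B$.* By (13),
$$\mathcal N_0(z)=C_{\alpha,\gamma}e^{-\zeta_0z}\mathcal N(z)$$
is a probability density with finite variance $s^2$. Its mean is zero, because $m'(\zeta_0)=0$.

Let $q_R(z)=\max(R^2-z^2,0)$ with $R\ge3$. For $|z|\le R$,
$$\mathcal N_0*q_R\ge q_R-s^2,\qquad \mathcal N_0*q_R\ge c_0R.$$
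Here $c_0>0$ is the smaller of the masses of $\mathcal N_0$ on $[1,2]$ and $[-2,-1]$. Consequently,
$$q_R\le\Big(1+\frac{s^2}{c_0R}\Big)\mathcal N_0*q_R\quad\text{on }\mathbb R.$$
Mollification preserves this inequality. For large $R$, we can therefore take $B$ to be $e^{\zeta_0z}$ times a mollification of $q_R$.

*Step 3: imposing the transversality condition.* Put $Y=\mathcal N*B>0$. For $\tau\ge0$, put
$$B_\tau(z)=e^{(1-\alpha)\tau}B(z+\tau),\qquad Y_\tau(z)=e^{(1-\alpha)\tau}Y(z+\tau),$$
so that $Y_\tau=\mathcal N*B_\tau$. A change of variables gives
$$\int_0^1t^{-\alpha}[Y_\tau]\,dt=\int_{\mathbb R}\frac{e^{(1-\alpha)z}\,Y(z)}{1+e^{z-\tau}}\,dz.$$
By (17), this has a finite positive limit as $\tau\to\infty$, since $\alpha-1\in(p-1,p)$. So there are numbers $\theta_\tau$, with a finite positive limit, such that $\psi=[Y-\theta_\tau Y_\tau]$ satisfies
$$\int_0^1t^{-\alpha}\psi(t)\,dt=0.\tag{18}$$

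On the support of $B$, estimate (17) with $\zeta<\alpha-1$ shows that $Y_\tau\to0$ uniformly. On the support of $B_\tau$, we have $Y_\tau\ge ce^{(1-\alpha)\tau}$, while $Y$ is bounded by (17) with $\zeta=0$.

For large $\tau$, the two supports are disjoint and $Y-\theta_\tau Y_\tau$ does not vanish on them. Define
$$W=\frac{B-\theta_\tau B_\tau}{Y-\theta_\tau Y_\tau}$$
on these supports, and $W=0$ elsewhere. Then $W\in C_c^\infty(\mathbb R)$. Since $B\le K'Y$ and $B_\tau\le K'Y_\tau$, we have $0\le W\le K'(1+o(1))$. Fix $\tau$ so large that $W\le K$. By (16), $D_{RL}\psi=\omega W(z)\psi$.

Put $\bar\lambda(t)=\psi(1-t)$ and $V(t)=\omega(t)W(-z)$. Since $I\bar\lambda(t)=\mathcal T\psi(1-t)$, the last equation and (18) give
$$D^*\bar\lambda=V\bar\lambda,\qquad I\bar\lambda(1)=0.$$
Moreover, $V\in C_c^\infty(0,1)$, $0\le V\le K\omega$, and $V\bar\lambda^2\not\equiv0$.

*Step 4: the control problem.* Consider
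$$\int_0^1V\bar\lambda^2u\,dt\to\max,\qquad Dx=Vx+V\bar\lambda u^2,\quad x(0)=0,\quad|u|\le1.$$
For every feasible pair, Lemma 4(ii) gives $\int\bar\lambda\,Dx\,dt=\int V\bar\lambda x\,dt$. Hence $\int V\bar\lambda^2u^2\,dt=0$, and the cost is zero. Thus $(0,0)$ is globally optimal.

Along this pair,
$$H(t,0,v)=\lambda_0V\bar\lambda^2v+\lambda V\bar\lambda v^2.$$
If $\lambda_0>0$, the derivative at $v=0$ is positive wherever $V\bar\lambda^2>0$. So (9) fails. ∎

**Remark 3.** Transplant this problem to $[0,T]$. The Lipschitz constant of $f$ in $(x,u)\in\mathbb R\times[-1,1]$ becomes $O(T^{-\alpha})$. The bound used in [3] is a fixed multiple of $T^{1-\alpha}$ for the Caputo kernel, so it holds for large $T$. The pair $(0,0)$ remains optimal in the smaller state class of [3]. Hence [3, Theorem 2] fails even under that bound.

### 4.4. A Sufficient Condition

Since (10) holds on all of $X$, Arrow's classical concavity argument applies.

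**Proposition 1.** *Assume (H1) and (H2), and let a feasible pair $(x^*,u^*)$ satisfy the conclusions of Theorem 2 with $\lambda_0=1$. Suppose that $\ell-\eta\cdot\varphi$ is concave, that each $g_i(t,\cdot)$ is convex, and that $x\mapsto\sup_{v\in\Omega(t)}H(t,x,v)$ is finite and concave for a.e. $t$. Then $J[x,u]\le J[x^*,u^*]$ for every feasible pair with $x-x^*\in X$.*

*Proof.* Put $y=x-x^*$. By (9), the differentiable function $H(t,\cdot,u^*(t))$ touches the concave supremum from below at $x^*(t)$. So $H_x^*$ is a supergradient of the supremum, and $H(t,x,u)-H^*\le H_x^*\cdot y$. Using (10), we obtain
$$J[x,u]-J[x^*,u^*]\le\ell(\partial x)-\ell^*-l_a\cdot y(a)-l_b\cdot y(b)+\sum_i\int g_{i,x}^*\cdot y\,d\mu_i.$$
By concavity and (11), the endpoint terms are at most $\eta\cdot(\varphi(\partial x)-\varphi^*)\le0$. On $Z_i$, convexity gives $g_{i,x}^*\cdot y\le g_i(t,x(t))\le0$. ∎

**Example 2.** Let the kernels be as in Theorem 3(i), with $k>0$. Put $\bar\lambda(t)=(t-a)(b-t)(t-t_*)$, where $t_*\in(a,b)$ is determined by $\int_a^bk(b-s)\bar\lambda(s)\,ds=0$. Consider
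$$\int_a^b x\,D^*\bar\lambda\,dt\to\max,\qquad Dx=u,\quad u\in\{-1,1\},\quad x(a)=0.$$
The proof of Theorem 3, with $f_x^*=0$, shows that every control has a feasible trajectory. By Lemma 4(ii), conditions (10) and (11) hold with $\lambda_0=1$, $\lambda=\bar\lambda$ and $\eta=I\bar\lambda(a)$. Condition (9) selects $u^*(t)=\operatorname{sign}(t-t_*)$, which is globally optimal by Proposition 1.

## 5. Conclusions

Among admissible pairs of kernels, the maximum principle for (P) under (H1) and (H2) holds exactly for the singular ones. Analyticity, power-law behavior, convexity of the control set and unique solvability are not needed.

For two-sided operators, the cost multiplier may have to vanish even when the right endpoint is free. For the Caputo kernel, with bounded $f_x^*$, regular endpoint conditions and no state constraints, $C_{\alpha,\gamma}$ is the exact threshold for one-sided bounds proportional to $\omega$. We have not determined the best bound that is constant in time, nor the exact threshold for other kernels.
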